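# Each Nesterov-Todd Field is the Newton Field of an Analytic Diffeomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a primal-dual strictly feasible program over a symmetric cone, with a $\nu$-self-scaled barrier. For a fixed barrier parameter $\mu>0$, Hauser realized the Nesterov-Todd direction as the Newton direction of a $\mathcal C^2$ target map, and he conjectured higher regularity. We prove his conjecture with a real-analytic square-root field, and we show that the target map is a diffeomorphism from the strictly feasible set onto the interior of the cone. The construction extends to infeasible iterates, and to the adaptive choice $\mu=\sigma\langle x,s\rangle/\nu$ for each fixed $0\le\sigma<1$.

We then determine when the map can be independent of $\mu$. Two Nesterov-Todd fields share a Newton map, even locally, if and only if the problem reduces to a linear program in a precise sense. For an irreducible cone this means that the primal or the dual objective is constant on its feasible set. Nevertheless, one analytic target map always serves every $\mu$ on the strictly feasible set, up to a relative error that is of second order near the central path, with dimension-free constants. The order two cannot be improved in general.

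**Key words.** symmetric cones, Nesterov-Todd direction, Newton method, target map, weighted centers, Euclidean Jordan algebras, parallel transport, curvature.

**AMS subject classification.** Primary: 90C51, 90C25. Secondary: 90C22, 17C20, 53C05.

## 1 Introduction

Primal-dual interior-point methods for linear programming are governed by the map $(x,s)\mapsto(x_is_i)_i$. It is an analytic diffeomorphism from the strictly feasible set onto the open orthant, and the standard search directions are its Newton directions towards various targets. See Kojima-Megiddo-Noma-Yoshise [11] and Jansen-Roos-Terlaky-Vial [9]. Nesterov-Todd [13, 14] extended these directions to symmetric cones, but their definition uses a scaling point and does not come from a map.

Several parts of the linear picture have since been recovered. In semidefinite programming, Todd-Toh-Tütüncü [18] obtained the Nesterov-Todd (N-T) direction from a Newton system that changes with the iterate. Monteiro-Pang [12] studied interior-point maps, and Sturm-Zhang [17] proved the existence of weighted centers in V-space. Chua [1] found weighted centers that are unique and fill the strictly feasible set, and in [2] he developed a target map for symmetric cones from weighted barriers. Sim-Zhao [15] studied the integral curves of search direction fields.

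The closest earlier work is that of Hauser [4]; see also the journal article [5]. Within his theory of square-root fields [6, 7], he showed that for fixed $\mu>0$ the N-T direction solves the Newton equation of one $\mathcal C^2$ map on the whole strictly feasible set. His theorem does not say whether this map is smoother, whether it is injective, what its image is, or whether it must depend on $\mu$. This article answers these four questions.

Let $K$ be a symmetric cone in an $n$-dimensional space $V$, and let $F$ be a $\nu$-self-scaled barrier on its interior $K^\circ$. As recalled in Section 2, $V$ has an inner product for which $K$ is self-dual and the dual barrier equals $F$ up to a constant. It also has a distinguished element $e$ with $\|e\|^2=\nu$. Throughout, we fix a subspace $\mathcal L\subseteq V$ and points $x_0,s_0\in K^\circ$, and we consider the strictly feasible pair

$$
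\text{(P)}\quad\inf\{\langle x,s_0\rangle:x\in(x_0+\mathcal L)\cap K\},\qquad
\text{(D)}\quad\inf\{\langle x_0,s\rangle:s\in(s_0+\mathcal L^\perp)\cap K\}.\tag{1.1}
$$

Put $\mathcal K=K^\circ\times K^\circ$ and $Z=\mathcal L\times\mathcal L^\perp$. The *residual* $\varrho(z)$ of $z=(x,s)$ is the orthogonal projection of $z-(x_0,s_0)$ onto $Z^\perp$. The strictly feasible set is $\mathcal F^\circ=\{z\in\mathcal K:\varrho(z)=0\}$. The set $\mathcal D=\varrho(\mathcal K)$ is an open convex neighborhood of $0$ in $Z^\perp$. For $\mu>0$, the *central point* $z_\mu$ is the unique point of $\mathcal F^\circ$ with $s=-\mu F'(x)$.

Each $z\in\mathcal K$ has a unique *scaling point* $w\in K^\circ$ with $F''(w)x=s$. For $\mu\in\mathbb R$, the N-T direction $d^\mu(z)=(d_x,d_s)$ is the unique solution of

$$
F''(w)d_x+d_s=-\mu F'(x)-s,\qquad \varrho\big(z+d^\mu(z)\big)=0.\tag{1.2}
$$

On $\mathcal F^\circ$ the second condition says that $d^\mu(z)\in Z$. Elsewhere, (1.2) is the direction used in infeasible-start methods.

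A *square-root field* assigns to each $z\in\mathcal K$ linear operators $X,S$ on $V$ such that

$$
X^*X=F''(x)^{-1},\quad S^*S=F''(s)^{-1},\quad S=XF''(w),\quad -XF'(x)=-SF'(s)=e.\tag{1.3}
$$

This is the definition of [4], after an isometry that identifies the V-space used there, and its distinguished vector, with $(V,e)$. The *target map* of the field is $\gamma(z)=Xs=Sx$. The *target equation*

$$
\gamma'(z)\,d^\mu(z)=\mu e-\gamma(z)\tag{1.4}
$$

says that $d^\mu$ solves the Newton system for $\gamma(z)=\mu e$.

**Theorem 1.1 (Hauser [4], Theorem 3.2).** *Let $F\in\mathcal C^5$ and $\mu>0$. Some square-root field of class $\mathcal C^2$ has a target map that satisfies (1.4) on $\mathcal F^\circ$.*

Conjecture 3.1 of [4] asks for a field of class $\mathcal C^{k-2}$ when $F\in\mathcal C^k$, $k\ge3$, has a Lipschitz $k$-th derivative. We know of no earlier proof.

In Section 3 we construct an analytic field, which settles the conjecture for all $k$ (Theorem 3.1). Its target map satisfies (1.4) on all of $\mathcal K$, and $(\gamma,\varrho)$ is a diffeomorphism onto $K^\circ\times\mathcal D$. Thus weighted centers that are unique and complete, two properties obtained by Chua in another way, can be defined by the very map for which the N-T direction is Newton. Theorem 3.3 gives the same conclusions for a class of rules that choose $\mu$ as a function of the iterate. This class includes the affine-scaling direction $d^0$.

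In Section 4 we characterize the problems for which two values of $\mu$ can share a Newton map (Theorem 4.2). We also construct, for every problem, one map that serves all values of $\mu$ with an error of the best possible order (Theorem 4.4). Our maps are defined by differential equations, and we make no claim about iteration complexity.

The idea of transporting an orthogonal factor along the N-T flow is Hauser's. We view it as parallel transport for a connection in the classical sense [10]. This transport is defined along every path of targets, so it can be carried out in finite time by a nonsingular differential equation. The singular boundary value problem of [4] is thereby avoided, and the curvature of the connection measures the dependence on $\mu$.

A few conventions are used throughout. "Analytic" means real-analytic. A star denotes the adjoint, $g^{-*}=(g^*)^{-1}$, and $I$ is the identity. For operators, $[A,B]=AB-BA$. For vector fields, $[f_1,f_2]=f_2'f_1-f_1'f_2$.

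## 2 Prerequisites and further notation

We use the classification of self-scaled barriers, due to Güler, Hauser, Lim and Schmieta.

**Theorem 2.1 (see Hauser-Güler [8], Theorem 5.5).** *The cone $K$ is the cone of squares of a Euclidean Jordan algebra $V=V_1\oplus\dots\oplus V_N$ with simple ideals $V_j$, and*
$$F(x)=c_0-\sum_{j=1}^Nc_j\ln\det x_j,\qquad c_1,\dots,c_N\ge1.$$

We take $c_0=0$ and use the inner product $\langle a,b\rangle=\sum_jc_j\operatorname{tr}(a_j\circ b_j)$. Let $e$ and $e_j$ be the units of $V$ and $V_j$. Write $L_ab=a\circ b$ and $P(a)=2L_a^2-L_{a^2}$. Then

$$-F'(x)=x^{-1},\qquad F''(x)=P(x)^{-1},\qquad\nu=\|e\|^2.$$

The scaling point $w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$ is analytic in $z$. The *center* of $V$ is $C=\operatorname{span}\{e_1,\dots,e_N\}$.

Let $G$ be the identity component of the linear automorphism group of $K$, and let $H$ be the compact group of its orthogonal elements.

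**Proposition 2.2 (see Faraut-Korányi [3], Chapters I–IV and Lemma X.2.2).**

*i) Each $L_a$ is self-adjoint. If $a$ has eigenvalues $a_i$ in a Jordan frame, then $L_a$ acts on the Peirce space $V_{il}$ of that frame as the scalar $(a_i+a_l)/2$. In a simple algebra every $V_{il}$ is nonzero. If $L_a$ and $L_b$ commute, then $a$ and $b$ have a common Jordan frame.*

*ii) The group $G$ is closed in $GL(V)$ and stable under adjoints. It preserves each $V_j$ and contains $P(a)$ for $a\in K^\circ$. For $g\in G$ and $a\in K^\circ$,*
$$P(ga)=gP(a)g^*,\qquad(ga)^{-1}=g^{-*}a^{-1},\qquad F(ga)=F(a)+F(ge).$$

*iii) The group $H$ is the stabilizer of $e$ in $G$, and it consists of Jordan automorphisms.*

*iv) The Lie algebra of $G$ consists of the operators $L_h+\omega$, where $h\in V$ and $\omega$ is a derivation of $V$. Derivations are skew-adjoint and vanish on $C$. Each $[L_a,L_b]$ is a derivation.*

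Part i) and the inequalities $c_j\ge1$ give

$$\|L_a\|\le\|a\|\quad(a\in V),\qquad\|L_v^{-1}\|=1/\lambda_{\min}(v)\quad(v\in K^\circ).\tag{2.1}$$

The next definition collects the symmetric primal-dual scalings, familiar from Sturm-Zhang [16] and Tunçel [20], into one manifold.

**Definition 2.3.** Let $\mathcal P=G\times K^\circ$ and $\mathcal B=K^\circ\times\mathcal D$. For $p=(g,y)\in\mathcal P$ we always write $v=y^{1/2}$, and we set
$$\pi(p)=(gv,\,g^{-*}v)\in\mathcal K,\qquad\beta(p)=\big(y,\varrho(\pi(p))\big)\in\mathcal B.$$
We call $p$ a *scaling* of $\pi(p)$. It is *feasible* if $\pi(p)\in\mathcal F^\circ$. The group $H$ acts on $\mathcal P$ by $k\cdot(g,y)=(gk^{-1},ky)$ and on $\mathcal B$ by $k\cdot(y,r)=(ky,r)$.

The action on $\mathcal P$ is free, $\pi$ is invariant, and $\beta$ is equivariant.

If $(g,y)$ is a scaling of $z$, then $P(ge)s=gg^*s=x$, so $ge=w$. Hence the scalings of $z$ form the $H$-orbit of the *standard scaling*
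$$\iota(z)=\Big(P(w^{1/2}),\ \big(P(w^{-1/2})x\big)^2\Big).$$
Explicitly,
$$\kappa(p)\cdot p=\iota(\pi(p)),\qquad\text{where }\kappa(g,y)=P\big((ge)^{-1/2}\big)g\in H.\tag{2.2}$$
The maps $\iota$ and $\kappa$ are analytic, so $\mathcal P$ is analytically diffeomorphic to $\mathcal K\times H$.

Define $\tau(y)=\langle e,y\rangle/\nu$ and $\tau(z)=\langle x,s\rangle/\nu$. Every scaling $(g,y)$ of $z$ satisfies
$$\tau(z)=\tau(y),\qquad F(x)+F(s)=F(y).\tag{2.3}$$

The subspaces $g^{-1}\mathcal L$ and $g^*\mathcal L^\perp$ are orthogonal complements. Let $\Pi$ be the orthogonal projection onto the first, and put
$$J=2\Pi-I,\qquad A=\tfrac12L_v^{-1}JL_v^{-1}.\tag{2.4}$$
These operators are analytic functions on $\mathcal P$. The operator $J$ is a self-adjoint involution, and $\|A\|\le1/(2\lambda_{\min}(y))$.

## 3 Analytic target maps for Nesterov-Todd directions

**Theorem 3.1.** *For every $\mu>0$ there is a square-root field, jointly analytic in $(\mu,z)\in(0,\infty)\times\mathcal K$, whose target map $\gamma=\gamma_\mu$ has the following properties.*

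*i) The map $(\gamma,\varrho):\mathcal K\to K^\circ\times\mathcal D$ is an analytic diffeomorphism. In particular, so is $\gamma:\mathcal F^\circ\to K^\circ$.*

*ii) The point $\gamma(z)$ lies in the $H$-orbit of $P(x^{1/2})s$, and so has the same eigenvalues.*

*iii) The target equation (1.4) holds at every $z\in\mathcal K$.*

Thus $d^\mu$ is the Newton direction of the system $\gamma_\mu(z)=\mu e$, $\varrho(z)=0$, and the Jacobian of this system is nonsingular everywhere. On the feasible set the target map is essentially unique.

**Corollary 3.2.** *Let $\mu>0$. If a target map $\Gamma$ of class $\mathcal C^1$ satisfies (1.4) on $\mathcal F^\circ$, then $\Gamma=B\gamma_\mu$ on $\mathcal F^\circ$ for a constant orthogonal operator $B$ with $Be=e$. In particular, the map of Theorem 1.1 is analytic and injective on $\mathcal F^\circ$.*

Algorithms usually choose $\mu$ as a function of the iterate. Call an analytic $H$-invariant function $m:K^\circ\to\mathbb R$ a *reduction rule* if
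$$0\le m(y)\le\tau(y)\quad(y\in K^\circ),\qquad m(te)<t\quad(t>0).$$
We write $m(z)=m(P(x^{1/2})s)$. The basic examples are $m(z)=\sigma\langle x,s\rangle/\nu$ with $0\le\sigma<1$.

**Theorem 3.3.** *For every reduction rule $m$ there is an analytic square-root field whose target map $\gamma$ has properties i) and ii) of Theorem 3.1 and satisfies*
$$\gamma'(z)\,d^{m(z)}(z)=m(z)e-\gamma(z)\qquad(z\in\mathcal K).\tag{3.1}$$

We reduce both theorems to a lifting problem. Along a differentiable curve $p(t)=(g,y)$ in $\mathcal P$, write
$$g^{-1}\dot g=L_h+\omega$$
as in Proposition 2.2 iv). For a $V$-valued function $a(t)$, put $\nabla a=\dot a+\omega a$. The curve is *horizontal* if $\omega=0$.

Since $\omega$ is a derivation, $\nabla$ obeys the product rule. In particular, $\nabla y=2v\circ\nabla v$. Since $\omega$ is skew-adjoint,
$$g^{-1}\frac d{dt}(ga)=\nabla a+h\circ a,\qquad g^*\frac d{dt}(g^{-*}a)=\nabla a-h\circ a.\tag{3.2}$$
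Taking $a=v$ and adding, we find that $z=(x,s)=\pi(p)$ satisfies
$$g^{-1}\dot x+g^*\dot s=L_v^{-1}\nabla y.\tag{3.3}$$

**Lemma 3.4.** *Let $z(t)=\pi(p(t))$ and $r(t)=\varrho(z(t))$.*

*i) We have $\dot z=d^\mu(z)$ if and only if $\nabla y=\mu e-y$ and $\dot r=-r$.*

*ii) For $(\rho_x,\rho_s)\in Z^\perp$, we have $\dot r=(\rho_x,\rho_s)$ if and only if*
$$h=A\nabla y+L_v^{-1}\big((I-\Pi)g^{-1}\rho_x-\Pi g^*\rho_s\big).\tag{3.4}$$

*Proof.* i) We have $F''(w)=(gg^*)^{-1}$. Multiplication by $g^*$ therefore turns the first equation of (1.2) into $g^{-1}d_x+g^*d_s=\mu v^{-1}-v$. Compare this with (3.3). For the direction $\dot z$, the second equation of (1.2) reads $r+\dot r=0$.

ii) The condition means that $\dot x-\rho_x\in\mathcal L$ and $\dot s-\rho_s\in\mathcal L^\perp$. By (3.2) it is equivalent to
$$(I-\Pi)(\nabla v+h\circ v-g^{-1}\rho_x)=0,\qquad\Pi(\nabla v-h\circ v-g^*\rho_s)=0.$$
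These equations prescribe the two orthogonal components of $h\circ v$. Together they say that $h\circ v=J\nabla v+(I-\Pi)g^{-1}\rho_x-\Pi g^*\rho_s$, which is (3.4). □

A *gauge* is an analytic map $\Lambda:\mathcal B\to\mathcal P$ such that $\beta\circ\Lambda$ is the identity and $\pi\circ\Lambda:\mathcal B\to\mathcal K$ is an analytic diffeomorphism.

**Problem 3.5.** Let $m$ be a positive constant or a reduction rule. Find a gauge that maps the integral curves of the vector field
$$f(y,r)=\big(m(y)e-y,\,-r\big)\tag{3.5}$$
on $\mathcal B$ to horizontal curves.

**Lemma 3.6.** *Every gauge $\Lambda$ defines an analytic square-root field with $(\gamma,\varrho)=(\pi\circ\Lambda)^{-1}$. This field has properties i) and ii) of Theorem 3.1. If $\Lambda$ solves Problem 3.5, then (3.1) holds.*

*Proof.* Given $z$, take its scaling $(g,y)=\Lambda\big((\pi\circ\Lambda)^{-1}(z)\big)$ and set
$$X=P(v^{1/2})g^*,\qquad S=P(v^{1/2})g^{-1}.$$
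By Proposition 2.2 ii),
$$X^*X=gP(v)g^*=P(x),\qquad S^*S=P(s),\qquad X(gg^*)^{-1}=S,$$
and $Xx^{-1}=Ss^{-1}=P(v^{1/2})v^{-1}=e$. So (1.3) holds.

Next, $\gamma(z)=P(v^{1/2})v=y$, whence $(\gamma,\varrho)=(\pi\circ\Lambda)^{-1}$. The operator $k=XP(x^{-1/2})$ lies in $G$ and is orthogonal, so $k\in H$ and $y=kP(x^{1/2})s$. This proves i) and ii), and it shows that $m(z)=m(y)$.

Finally, let $b(t)$ be an integral curve of $f$. If $\Lambda(b(t))$ is horizontal, then $\nabla y=\dot y=m(y)e-y$ and $\dot r=-r$. By Lemma 3.4 i), the curve $z(t)=\pi(\Lambda(b(t)))$ has velocity $d^{m(z)}(z)$. Differentiating $\gamma(z(t))=y(t)$ gives (3.1). □

**Lemma 3.7 (Horizontal lifts).** *Let $b:[0,1]\to\mathcal B$ be analytic and let $\beta(p_0)=b(0)$. There is a unique horizontal curve $p:[0,1]\to\mathcal P$ with $p(0)=p_0$ and $\beta\circ p=b$. Lifting commutes with the action of $H$. If $b$ and $p_0$ depend analytically on parameters, then so does $p$.*

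*Proof.* We first show that $\beta$ is proper, using a standard duality estimate. Let $Q\subset\mathcal B$ be compact. Since $\varrho:\mathcal K\to\mathcal D$ is open and onto, there is a compact set $Q'\subset\mathcal K$ whose image contains all residuals occurring in $Q$.

Let $\beta(p)\in Q$ and $\pi(p)=(x,s)$. Choose $(x',s')\in Q'$ with the same residual. Then $\langle x-x',s-s'\rangle=0$, so
$$\langle x,s'\rangle+\langle x',s\rangle=\nu\tau(y)+\langle x',s'\rangle.$$
This bounds $x$ and $s$ uniformly. By (2.3), $F(x)+F(s)$ is bounded as well. Hence $(x,s)$ stays in a compact subset of $\mathcal K$. As $H$ is compact, $\beta^{-1}(Q)$ is compact.

Now write $b(t)=(y(t),r(t))$. By Lemma 3.4 ii), a curve $(g(t),y(t))$ starting at $p_0$ is a horizontal lift exactly when
$$\dot g=gL_h,\qquad h=A\dot y+L_v^{-1}\big((I-\Pi)g^{-1}\dot r_x-\Pi g^*\dot r_s\big).$$
This is an analytic differential equation on $G$. Its solution keeps $(g,y)$ in the compact set $\beta^{-1}(b([0,1]))$, so it exists on $[0,1]$. It is unique and depends analytically on parameters.

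If $p$ is horizontal and $k\in H$, then $k\cdot p$ is horizontal, because $kL_hk^{-1}=L_{kh}$. It lies over $k\cdot b$, so equivariance follows from uniqueness. □

Lifting is also compatible with reparametrization, reversal and concatenation of paths.

Fix $\mu>0$, and put $b_\mu=(\mu e,0)$ and $p_\mu=\iota(z_\mu)$. A *contraction to $b_\mu$* assigns to each $b\in\mathcal B$ a path $c_b$ in $\mathcal B$ from $b$ to $b_\mu$. We require $c_b$ to consist of a fixed number of arcs $t\mapsto c^i(t,b)$, $0\le t\le1$, which are analytic in $(t,b)$ and satisfy $c^i(t,k\cdot b)=k\cdot c^i(t,b)$ for $k\in H$.

**Proposition 3.8.** *Given a contraction to $b_\mu$, lift the reverse of $c_b$ horizontally from $p_\mu$, and let $\Lambda(b)$ be the endpoint. Then $\Lambda$ is a gauge.*

*Proof.* By Lemma 3.7, $\Lambda$ is analytic and $\beta\circ\Lambda$ is the identity. A scaling has $y=\mu e$ if and only if $s=\mu x^{-1}$. Hence
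$$\beta^{-1}(b_\mu)=\pi^{-1}(z_\mu)=H\cdot p_\mu.$$

For $p\in\mathcal P$, let $\mathcal T(p)\in H\cdot p_\mu$ be the endpoint of the lift of $c_{\beta(p)}$ that starts at $p$. The map $\mathcal T$ is analytic and equivariant. Reversing the lift shows that $\mathcal T(p)=p_\mu$ if and only if $p=\Lambda(\beta(p))$.

Let $z\in\mathcal K$. An equivariant map between two free orbits is bijective, so $\mathcal T$ maps $\pi^{-1}(z)$ bijectively onto $H\cdot p_\mu$. Exactly one scaling of $z$ therefore lies in the image of $\Lambda$. By (2.2), it is
$$\kappa\big(\mathcal T(\iota(z))\big)\cdot\iota(z).\tag{3.6}$$
Thus $\pi\circ\Lambda$ is bijective. Its inverse is obtained by applying $\beta$ to (3.6), and so it is analytic. □

*Proof of Theorem 3.1.* Since $\mathcal B$ is convex and $H$ fixes $b_\mu$, the segments $c_b(t)=(1-t)b+tb_\mu$ form a contraction. The resulting gauge is horizontal along every segment issuing from $b_\mu$. For $m\equiv\mu$ we have $f(b)=b_\mu-b$, whose integral curves run along these segments. The gauge therefore solves Problem 3.5, and Lemma 3.6 gives i)–iii). The segments depend analytically on $\mu$. Hence so do $\mathcal T$, the scaling (3.6), and the square-root field. □

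*Proof of Corollary 3.2.* Let $\zeta:K^\circ\to\mathcal F^\circ$ be the inverse of $\gamma_\mu$, and put $\phi(u)=\Gamma(\zeta(\mu e+u))-\mu e$. The two target equations give $\phi'(u)u=\phi(u)$. Hence $\phi(0)=0$, and $\phi(tu)/t$ is constant for $0<t\le1$. It follows that $\phi(u)=Bu$ with $B=\phi'(0)$.

By (1.3), two square-root fields differ at each point by an orthogonal operator that fixes $e$. Thus $\|\phi(u)\|=\|u\|$, and $\phi(u)=u$ when $u$ is a multiple of $e$. So $B$ is orthogonal and $Be=e$. □

*Proof of Theorem 3.3.* We construct an $H$-invariant analytic hypersurface that meets every orbit of $f$ exactly once. It will be a level set of a potential of Tanabe-Todd-Ye type (see [19]), with an extra term for the residual.

The function
$$\mathfrak F(x,s)=F(x)+F(s)+\langle x,x_0^{-1}\rangle+\langle s,s_0^{-1}\rangle$$
has positive definite Hessian and compact sublevel sets in $\mathcal K$. Its minimizer is $(x_0,s_0)$. For $r\in\mathcal D$ put
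$$\chi(r)=\min\{\mathfrak F(z):z\in\mathcal K,\ \varrho(z)=r\}-\mathfrak F(x_0,s_0).$$
Then $\chi$ is convex, has compact sublevel sets in $\mathcal D$, and satisfies $\chi\ge\chi(0)=0$. It is analytic by the implicit function theorem.

Also put $\psi(y)=F(y)+\nu\ln\tau(y)=F(y/\tau(y))$. The gradient inequality for $F$ at $e$ gives $\psi\ge0$. Define
$$\Phi(y,r)=\ln\tau(y)+\psi(y)+\chi(r).$$
Along an integral curve of $f$,
$$\frac d{dt}\ln\tau=\frac m\tau-1,\qquad\dot\psi=m\Big(\frac\nu\tau-\langle e,y^{-1}\rangle\Big),\qquad\dot\chi=-\chi'(r)r.$$
The Cauchy-Schwarz inequality gives $\nu^2=\langle v,v^{-1}\rangle^2\le\nu\tau\langle e,y^{-1}\rangle$, with equality only if $y\in\mathbb Re$. So all three derivatives are nonpositive. If the first vanishes, then $m=\tau>0$ and $y\notin\mathbb Re$, so the second is negative. Hence $\dot\Phi<0$ everywhere.

Suppose that $\Phi>0$ on a maximal forward half-orbit. There $\tau$, $\psi$ and $\chi$ are bounded above, and $\ln\tau>-\psi-\chi$ is bounded below. The half-orbit thus lies in a compact subset of $\mathcal B$. It is then defined for all positive times, with $\dot\Phi$ bounded away from zero. This contradicts $\Phi>0$.

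Suppose instead that $\Phi<0$ on a maximal backward half-orbit. There $\tau$ is at least its initial value $\tau_0$, while $\tau<1$ and $\psi+\chi<-\ln\tau_0$. This half-orbit also lies in a compact set, and we reach a contradiction in the same way.

Let $\varphi_t$ be the flow of $f$. We have shown that each $b\in\mathcal B$ has a unique time $t(b)\in\mathbb R$ with $\Phi(\varphi_{t(b)}(b))=0$. The function $t(b)$ is analytic because $\dot\Phi<0$. It is $H$-invariant because $\Phi$ is invariant and $f$ is equivariant.

Define a contraction to $b_1$ with two arcs. The first is $t\mapsto\varphi_{t\cdot t(b)}(b)$, and the second is the segment from $\varphi_{t(b)}(b)$ to $b_1$. Let $\Lambda$ be its gauge. All points of one orbit have the same crossing point $b'\in\Phi^{-1}(0)$. Therefore $t\mapsto\Lambda(\varphi_t(b'))$ is the horizontal lift of that orbit through $\Lambda(b')$. So $\Lambda$ solves Problem 3.5, and Lemma 3.6 completes the proof. □

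## 4 Sensitivity of the target map to the barrier parameter

In this section all points and scalings are feasible. Target maps are restricted to $\mathcal F^\circ$, and we write $\Lambda(y)$ for $\Lambda(y,0)$. We ask whether one map can serve several values of $\mu$, as it does in linear programming.

**Definition 4.1.** The pair (1.1) is *of linear type* if there are a decomposition $V=W_1\oplus\dots\oplus W_\ell$ into nonzero ideals, a point $(x,s)\in\mathcal F^\circ$, and a decomposition
$$\mathcal L=\mathcal L_0\oplus\mathcal L_1\oplus\dots\oplus\mathcal L_\ell,\qquad\mathcal L_0\subseteq\operatorname{span}\{x^{(1)},\dots,x^{(\ell)}\},\qquad\mathcal L_i\subseteq W_i\cap s^\perp\quad(i\ge1).\tag{4.1}$$
Here $x^{(i)}$ is the component of $x$ in $W_i$. The ideals need not be simple.

Every linear program is of linear type, with one-dimensional $W_i$. Conversely, under (4.1) a primal feasible point has components $t_ix^{(i)}+l_i$ with $l_i\in\mathcal L_i$. The vector $t$ ranges over the polyhedron
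$$\Big\{t\ge0:\sum_i(t_i-1)x^{(i)}\in\mathcal L_0\Big\},$$
and the objective equals $\sum_it_i\langle x^{(i)},s\rangle$ up to a constant. So (P) reduces to a linear program in $t$.

**Theorem 4.2.** *The following are equivalent.*

*i) There are real numbers $\mu_1\ne\mu_2$, vectors $a_1,a_2\in V$, a nonempty relatively open set $\mathcal U\subseteq\mathcal F^\circ$, and a $\mathcal C^1$ map $\Gamma:\mathcal U\to V$ with nonsingular derivative, such that $\Gamma'd^{\mu_i}=a_i-\Gamma$ on $\mathcal U$ for $i=1,2$.*

*ii) The map $\gamma_1$ of Theorem 3.1 satisfies (1.4) on $\mathcal F^\circ$ for every $\mu\in\mathbb R$.*

*iii) The pair (1.1) is of linear type.*

The map $\Gamma$ in i) is not required to be a target map.

**Corollary 4.3.** *Let $K$ be irreducible. Then the conditions of Theorem 4.2 hold if and only if $s_0\in\mathcal L^\perp$ or $x_0\in\mathcal L$, that is, if and only if the objective of (P) or of (D) is constant on its feasible set.*

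*Proof.* Here $\ell=1$. If $\mathcal L_0=0$, then $s\in\mathcal L^\perp$, and otherwise $x\in\mathcal L$. Conversely, if $s\in\mathcal L^\perp$, take $\mathcal L_1=\mathcal L$. If $x\in\mathcal L$, then $\mathcal L=\mathbb Rx\oplus(\mathcal L\cap s^\perp)$. Finally, $x-x_0\in\mathcal L$ and $s-s_0\in\mathcal L^\perp$. □

An exact common map is therefore exceptional, but an approximate one always exists. For any scaling $(g,y)$ of $z$, define the usual centrality measures
$$\delta(z)=\|y/\tau(y)-e\|,\qquad\lambda(z)=\lambda_{\min}(y)/\tau(y).$$
They do not depend on the scaling, and $1-\delta\le\lambda\le1$.

**Theorem 4.4.** *i) There is an analytic square-root field whose target map $\gamma_*$ is an analytic diffeomorphism $\mathcal F^\circ\to K^\circ$ and satisfies, for all $z\in\mathcal F^\circ$ and $\mu\in\mathbb R$,*
$$\big\|\gamma_*'(z)d^\mu(z)-(\mu e-\gamma_*(z))\big\|\le\Big(\exp\frac{\delta(z)^2}{2\lambda(z)}-1\Big)\sqrt\nu\,|\mu-\tau(z)|.\tag{4.2}$$

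*ii) Let $K$ be irreducible, $x_0\notin\mathcal L$, $s_0\notin\mathcal L^\perp$ and $\mu_1\ne\mu_2$. Then no $\mathcal C^\infty$ map $\Gamma$ with nonsingular derivative, from a neighborhood of $z_1$ in $\mathcal F^\circ$ to $V$, satisfies*
$$\Gamma'd^{\mu_i}-(\mu_ie-\Gamma)=o(\delta^2)\quad\text{as }\delta\to0,\qquad i=1,2.$$

Since $\sqrt\nu\,|\mu-\tau(z)|\le\|\mu e-\gamma_*(z)\|$, the first factor on the right of (4.2) bounds the relative error. For $\delta\le1/4$ it is below $0.043$, whatever the cone, the data and $\mu$. The error vanishes for the centering direction $\mu=\tau(z)$.

The proofs rest on the following two functions of a feasible scaling:
$$\theta=2Ay=L_v^{-1}Jv,\qquad\mathcal R=[L_\theta,L_{Ae}]\,y.$$
Both are $H$-equivariant. For $\mu_1\ne\mu_2$, consider the vector field
$$\Xi=[d^{\mu_1},d^{\mu_2}]+d^{\mu_1}-d^{\mu_2}$$
on $\mathcal F^\circ$. If $\Gamma$ is smooth and $E_i=\Gamma'd^{\mu_i}+\Gamma-a_i$, then the definition of the bracket gives
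$$\Gamma'\,\Xi=E_2'\,d^{\mu_1}-E_1'\,d^{\mu_2}.\tag{4.3}$$
Since the fields $d^{\mu_i}$ are smooth, (4.3) holds in the sense of distributions when $\Gamma$ is only $\mathcal C^1$.

**Lemma 4.5.** *At every feasible scaling,*
$$g^{-1}\Xi_x+g^*\Xi_s=\tfrac12(\mu_1-\mu_2)L_v^{-1}\mathcal R.$$
*In particular, $\Xi$ vanishes at $\pi(p)$ if and only if $\mathcal R$ vanishes at $p$.*

*Proof.* Put $h_i=A(\mu_ie-y)$ and $\hat d_i(g,y)=(gL_{h_i},\,\mu_ie-y)$. By Lemma 3.4, $\hat d_i$ is tangent to $\pi^{-1}(\mathcal F^\circ)$ and projects to $d^{\mu_i}$. Hence $[\hat d_1,\hat d_2]+\hat d_1-\hat d_2$ projects to $\Xi$.

The $y$-component of this field is
$$-(\mu_1e-y)+(\mu_2e-y)+(\mu_1-\mu_2)e=0.$$
Its $g$-component has the form $g([L_{h_1},L_{h_2}]+L_h)$ for some $h\in V$. In this direction, therefore,
$$\nabla y=[L_{h_1},L_{h_2}]y=(\mu_1-\mu_2)[L_{Ay},L_{Ae}]y=\tfrac12(\mu_1-\mu_2)\mathcal R.$$
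Now apply (3.3). The last assertion holds because $g^{-1}\Xi_x$ and $g^*\Xi_s$ are orthogonal. □

**Lemma 4.6.** *Along every differentiable curve of feasible scalings, $h=A\nabla y$ and*
$$v\circ\nabla\theta=J\big(h\circ(\theta\circ v)\big)-\theta\circ J(h\circ v).\tag{4.4}$$

*Proof.* The first formula is (3.4). Suppose that $(ga,g^{-*}a)$ stays in a translate of $Z$. By (3.2),
$$\nabla a+h\circ a\in g^{-1}\mathcal L,\qquad\nabla a-h\circ a\in g^*\mathcal L^\perp,$$
so $\nabla a=J(h\circ a)$. This applies to $a=v$.

It also applies to $a=Jv=\theta\circ v$. Indeed, $Jv+v\in g^{-1}\mathcal L$ and $Jv-v\in g^*\mathcal L^\perp$, so $gJv\in-x_0+\mathcal L$ and $g^{-*}Jv\in s_0+\mathcal L^\perp$. Substituting both cases into $\nabla(\theta\circ v)=v\circ\nabla\theta+\theta\circ\nabla v$ gives (4.4). □

Fix any gauge $\Lambda$, and use it to regard $J$, $A$, $\theta$ and $\mathcal R$ as analytic functions of $y\in K^\circ$. For $\xi\in V$, let $h_y(\xi)$ and $\omega_y(\xi)$ be the values of $h$ and $\omega$ for the curve $\Lambda(y+t\xi)$ at $t=0$. Then
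$$h_y(\xi)=A(y)\big(\xi+\omega_y(\xi)y\big),\qquad h_e(\xi)=\tfrac12J(e)\xi.\tag{4.5}$$
In particular, the linear map $h_y$ is invertible for $y$ near $e$.

**Lemma 4.7.** *Let $q(y)$ be the orthogonal projection of $\theta(y)$ onto $C^\perp$. If the lowest nonzero term in the Taylor series of $q$ at $e$ has degree $\alpha\ge0$, then the lowest nonzero term in that of $\mathcal R$ has degree $\alpha+2$.*

We defer the proof to the appendix.

**Lemma 4.8.** *The pair (1.1) is of linear type if and only if $\theta\in C$ at every feasible scaling.*

*Proof.* Assume (4.1). We first check that such a decomposition exists at every $(\tilde x,\tilde s)\in\mathcal F^\circ$. We have $\tilde x^{(i)}=t_ix^{(i)}+l_i$ with $l_i\in\mathcal L_i$, and pairing with $s$ shows that $t_i>0$. So we may replace $x^{(i)}$ by $\tilde x^{(i)}/t_i$ in the elements of $\mathcal L_0$ without changing the sum $\mathcal L$. Also $\mathcal L_i\perp\tilde s$ for $i\ge1$, because $\tilde s-s\in\mathcal L^\perp$.

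Now take a scaling of a point at which (4.1) holds, and put $Y=\operatorname{span}\{v^{(1)},\dots,v^{(\ell)}\}$. Then $g^{-1}\mathcal L_0\subseteq Y$, and $g^{-1}\mathcal L_i\subseteq Y^\perp$ for $i\ge1$. Since $v\in Y$, it follows that $Jv\in Y$. Hence $\theta=L_v^{-1}Jv$ is a linear combination of the units of the $W_i$, and so $\theta\in C$.

Conversely, suppose that $\theta(y)=\sum_j\theta_j(y)e_j$ on $K^\circ$. Group together those simple ideals whose functions $\theta_j$ are identical. This gives ideals $W_1,\dots,W_\ell$ with units $f_1,\dots,f_\ell$. By analyticity, we can choose $y$ near $e$ at which the $\ell$ functions take distinct values and $h_y$ is invertible. Define $Y$ as above at this point, so that
$$Y^\perp=\bigoplus_i(W_i\cap v^\perp).$$

In every direction, $\nabla\theta=\dot\theta$ lies in the span of the $f_i$. Since $\theta\in C$, equation (4.4) reads
$$v\circ\nabla\theta=[J,L_\theta](h\circ v).$$
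Here $h\circ v$ ranges over all of $V$. So $[J,L_\theta]$ has its range in $Y$. Being skew-adjoint, it vanishes on $Y^\perp$.

The space $Y^\perp$ is invariant under $L_\theta$, and each $L_{f_i}$ is a polynomial in $L_\theta$. Therefore $JL_{f_i}=L_{f_i}J$ on $Y^\perp$. For $a\in Y^\perp$ we obtain
$$\langle Ja,v^{(i)}\rangle=\langle J(f_i\circ a),v\rangle=\langle f_i\circ a,\theta\circ v\rangle=0.$$
Thus $J$ preserves $Y^\perp$. It consequently preserves $Y$ and each $W_i\cap v^\perp$, and its eigenspace $g^{-1}\mathcal L$ splits along these subspaces. Applying $g$ gives (4.1). □

*Proof of Theorem 4.2.* Clearly ii) implies i).

Assume i). By (4.3), $\Xi=0$ on $\mathcal U$. Since $\Xi$ is analytic and $\mathcal F^\circ$ is connected, $\Xi\equiv0$. Lemma 4.5 gives $\mathcal R\equiv0$. By Lemma 4.7 the Taylor series of $q$ at $e$ is zero, so $q\equiv0$. Lemma 4.8 now gives iii).

Assume iii). Then $\theta\in C$ everywhere, so $L_\theta$ commutes with every $L_a$. Hence $\mathcal R\equiv0$ and $\Xi\equiv0$. Since $d^\mu$ is affine in $\mu$, its push-forward under $\gamma_1$ has the form
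$$e-y+(\mu-1)c(y)$$
with $c$ analytic on $K^\circ$. For $\mu_1=1$ and $\mu_2=2$, the equation $\Xi=0$ becomes $c'(y)(e-y)=0$. So $c$ is constant on segments ending at $e$, and $c\equiv c(e)$. At $y=e$ we have $\nabla y=\dot y$, and Lemma 3.4 i) gives $c(e)=e$. The push-forward of $d^\mu$ is therefore $\mu e-y$, which is ii). □

*Proof of Theorem 4.4.* i) Contract $(y,r)$ first along the segment to $(\tau(y)e,0)$, and then along the segment to $(e,0)$. Let $\Lambda$ be the gauge of this contraction and $\gamma_*$ its target map. Then $\Lambda$ is horizontal along the ray through $e$, and along each segment from $\tau(y)e$ to $y$.

Fix $z$ and write $\gamma_*(z)=y=\tau(e+u)$, so that $u\perp e$ and $\|u\|=\delta$. Let $\xi=\xi^0+\xi^1$ with $\xi^0\in\mathbb Re$ and $\xi^1\perp e$. For $0\le t\le1$ and small $\epsilon$, consider
$$y(t,\epsilon)=\tau e+\epsilon\xi^0+t(\tau u+\epsilon\xi^1),$$
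and let $g(t,\epsilon)$ be the $G$-component of $\Lambda(y(t,\epsilon))$. By the horizontality just noted,
$$g^{-1}\partial_tg=L_{h_1},\qquad g^{-1}\partial_\epsilon g=L_{h_2}+\omega,\qquad\omega|_{t=0}=0.$$
Equality of mixed partial derivatives gives
$$\partial_t(g^{-1}\partial_\epsilon g)-\partial_\epsilon(g^{-1}\partial_tg)+[g^{-1}\partial_tg,\,g^{-1}\partial_\epsilon g]=0.$$
The skew-adjoint part of this identity is $\partial_t\omega=-[L_{h_1},L_{h_2}]$.

Set $\epsilon=0$ and $\eta(t)=\xi+\tau\omega(t)u$. Let $D_t$ be the operator that fixes $e$ and multiplies $e^\perp$ by $t$. Since $\omega u\perp e$, Lemma 4.6 gives $h_1=\tau Au$ and $h_2=AD_t\eta$, where $A$ is evaluated at $y(t,0)$. So $\eta$ solves the linear equation
$$\dot\eta=-\tau^2\,[L_{Au},L_{AD_t\eta}]\,u,\qquad\eta(0)=\xi.\tag{4.6}$$
By (2.1), the coefficient operator of (4.6) has norm at most
$$2\tau^2\|A\|^2\delta^2\le\frac{\delta^2}{2(1-t+t\lambda)^2}.$$
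The integral of this bound over $[0,1]$ is $\delta^2/(2\lambda)$.

Let $B$ be the solution operator $\xi\mapsto\eta(1)=\xi+\omega_y(\xi)y$. Gronwall's inequality, applied backwards in time, gives
$$\|B^{-1}-I\|\le\exp\frac{\delta^2}{2\lambda}-1.$$
Moreover $Bu=u$, because $\eta\equiv u$ solves (4.6).

By Lemma 3.4 i), the vector $\xi=\gamma_*'(z)d^\mu(z)$ satisfies $B\xi=\mu e-y=(\mu-\tau)e-\tau u$. Therefore
$$\xi-(\mu e-y)=(\mu-\tau)(B^{-1}-I)e,$$
and (4.2) follows.

ii) Suppose that $\Gamma$ exists, and define $E_i$ as in (4.3) with $a_i=\mu_ie$. Use the coordinates $(\tau,u)$ from part i), in which the central path is $\{u=0\}$ and $\delta=\|u\|$. The smooth functions $E_i$ are $o(\|u\|^2)$. By Taylor's theorem, near $z_1$ they are sums of cubic monomials in $u$ with smooth coefficients.

By (4.2), the fields $d^{\mu_i}$ are tangent to $\{u=0\}$, so their $u$-components are $O(\|u\|)$. The right-hand side of (4.3) is therefore $O(\|u\|^3)$, and so is $\Xi$. Lemma 4.5 gives $\mathcal R(y)=O(\|y-e\|^3)$.

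Lemma 4.7 now forces $q(e)=0$. As $K$ is irreducible, this means that $\theta(e)=J(e)e$ is a multiple of $e$. Hence $e\in g^{-1}\mathcal L$ or $e\in g^*\mathcal L^\perp$, where $z_1=(ge,g^{-*}e)$. It follows that $x_0\in\mathcal L$ or $s_0\in\mathcal L^\perp$, contrary to the hypothesis. □

## A Proof of Lemma 4.7

**Lemma A.1.** *Let $Q$ and $b$ belong to a simple Euclidean Jordan algebra, and suppose that $[L_Q,L_a]b=0$ for all $a$. Then $Q$ or $b$ is a multiple of the unit.*

*Proof.* Since $[L_Q,L_a]b=(L_QL_b-L_{Q\circ b})a$, we have $L_QL_b=L_{Q\circ b}$. The right-hand side is self-adjoint, so $L_Q$ and $L_b$ commute. Take a common Jordan frame, in which $Q$ and $b$ have eigenvalues $Q_i$ and $b_i$. On the nonzero space $V_{il}$ the identity reads
$$\tfrac14(Q_i+Q_l)(b_i+b_l)=\tfrac12(Q_ib_i+Q_lb_l).$$
Equivalently, $(Q_i-Q_l)(b_i-b_l)=0$ for all $i,l$.

If $Q$ is not a multiple of the unit, we may assume that $Q_1\ne Q_2$. Then $b_1=b_2$. Every $Q_i$ differs from $Q_1$ or from $Q_2$, so every $b_i$ equals $b_1$. □

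*Proof of Lemma 4.7.* Write $y=e+u$, where $u\in V$ is now arbitrary and small. Put $J_0=J(e)$, and let
$$q(y)=q_\alpha(u)+O(\|u\|^{\alpha+1}),$$
where $q_\alpha$ is a nonzero homogeneous polynomial map of degree $\alpha$. A subscript $j$ denotes the component in $V_j$.

We have $Ae=\theta/2-Au$. Derivations vanish on $e$, and multiplication by an element of $C$ commutes with every $L_a$. Hence
$$\mathcal R=-[L_q,L_{Au}]u=-\tfrac12[L_{q_\alpha(u)},L_{J_0u}]u+O(\|u\|^{\alpha+3}).$$
Suppose that the lemma fails. Substituting $u=J_0b$, we then have
$$[L_{q_\alpha(J_0b)},L_b]\,J_0b=0\qquad\text{for all }b\in V.\tag{A.1}$$
Choose $j$ such that the polynomial map $Q(b)=(q_\alpha(J_0b))_j$ is not identically zero. Its values are orthogonal to $e_j$.

*Step 1: $Q(b)$ does not depend on $b_j$.* This is clear if $\alpha=0$, so let $\alpha\ge1$. Fix $h\in V_j$. By (4.5), the solution of $h_y(\xi)=h$ is $\xi=2J_0h+O(\|u\|)$. We apply (4.4) in this direction.

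The right-hand side of (4.4) is linear in $\theta$. The part $\theta-q\in C$ acts on $V_j$ as a scalar, and $h\circ v\in V_j$. So this part contributes nothing to the $V_j$-component, and
$$(\nabla\theta)_j=O(\|q\|)=O(\|u\|^\alpha).$$
Also $\omega\theta=\omega q=O(\|u\|^\alpha)$. It follows that $(q'(y)\xi)_j=O(\|u\|^\alpha)$. The terms of degree $\alpha-1$ give $(q_\alpha'(u)J_0h)_j=0$ for all $u$. Since $h\in V_j$ was arbitrary, the claim follows.

*Step 2: a contradiction.* Write $b=a+b'$ with $a\in V_j$ and $b'\in V_j^\perp$. By Step 1, $Q=Q(b')$. Define linear maps $T$ and $U$ by $(J_0b)_j=Ta+Ub'$. Since $J_0$ is a self-adjoint involution,
$$T^2+UU^*=I\quad\text{on }V_j.\tag{A.2}$$
Take the $V_j$-component of (A.1), and separate the terms of degree one and two in $a$. This gives, for all $a$ and $b'$,
$$[L_{Q(b')},L_a]\,Ub'=0,\qquad[L_{Q(b')},L_a]\,Ta=0.\tag{A.3}$$

By Lemma A.1, the first identity implies that $Ub'\in\mathbb Re_j$ whenever $Q(b')\ne0$. Such $b'$ are dense in $V_j^\perp$, so the range of $U$ lies in $\mathbb Re_j$.

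Fix a nonzero value $Q=Q(b')$. Since $Q\perp e_j$, we have $U^*Q=0$, and (A.2) gives $T^2Q=Q$. Polarizing the second identity of (A.3) yields
$$[L_Q,L_a]\,Ta'+[L_Q,L_{a'}]\,Ta=0\qquad(a,a'\in V_j).$$
The second term vanishes for $a'=Q$ and for $a'=e_j$. By Lemma A.1, both $TQ$ and $Te_j$ therefore lie in $\mathbb Re_j$. Then $Q=T^2Q\in\mathbb Re_j$. This is impossible, because $Q$ is nonzero and orthogonal to $e_j$. □
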